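# An Accelerated Dynamic Sampling Method for Nonconvex Losses with Nonnegative Curvature along Step Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Bahamou and Goldfarb (2019) observed that stochastic gradient steps on neural networks seldom meet negative curvature. We prove that the absence of such curvature lowers the complexity of nonconvex optimization. Suppose the objective has a Lipschitz gradient, and its Hessian is nonnegative on the directions within a fixed, arbitrarily small angle of the gradient. We give a momentum method that finds an $\varepsilon$-stationary point with $\tilde O(\varepsilon^{-4/3})$ exact first-order queries, or with $\tilde O(\varepsilon^{-7/2})$ samples of bounded variance. Without the curvature condition, the optimal complexities are $\Theta(\varepsilon^{-2})$ and $\Theta(\varepsilon^{-4})$. Under the Polyak–Łojasiewicz inequality, the dependence on the condition number improves from $\kappa$ to $\tilde O(\kappa^{2/3})$. The bounds are dimension-free and require no Lipschitz Hessian. The main step is geometric: wherever gradient descent stops reducing the gradient norm, the pointwise condition forces long-range convexity inequalities.

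## 1. Introduction

We consider the minimization over $x\in\mathbb R^d$ of a possibly nonconvex loss

$$F(x)=\mathbb E[f(x;\xi)],$$

whose values and gradients are estimated from batches of samples. The goal is a point with $\|\nabla F(x)\|\le\varepsilon$.

Bahamou and Goldfarb (2019) choose the batch by an *acute-angle test*. With high probability, it keeps the sine of the angle between the sampled and true gradients below a tolerance $\nu$. They then compute the step size from the curvature along the sampled direction. Their theory needs strong convexity. On neural networks, however, they found that this one curvature was rarely negative, and they left nonconvex guarantees as an open problem.

Their observation suggests a question about the objective itself. If every direction within the angle tolerance has nonnegative curvature, is the loss provably easier than a general nonconvex loss? The condition concerns only a narrow cone that turns with the gradient, so it gives no immediate comparison between distant points. We show that the answer is nevertheless yes, for every $\nu>0$.

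## 2. Related work

Let $\nabla F$ be $L$-Lipschitz and let $\Delta$ bound the initial optimality gap. Gradient descent needs $O(L\Delta\varepsilon^{-2})$ queries, which is optimal even among randomized methods that see all derivatives (Carmon et al., 2020). With gradient variance $\sigma^2$, the optimal sample complexity is of order $L\Delta\sigma^2\varepsilon^{-4}$ (Arjevani et al., 2023). Under the Polyak–Łojasiewicz (PŁ) inequality, linear dependence on the condition number is unavoidable (Yue et al., 2023).

Higher smoothness is one route to faster methods. Lipschitz second or third derivatives give first-order complexities $\tilde O(\varepsilon^{-7/4})$ and $\tilde O(\varepsilon^{-5/3})$ (Carmon et al., 2017); see Zhou (2026) for sharp lower bounds. Another route assumes an inequality between each point and a minimizer, as in quasar-convexity (Hinder et al., 2020) and the conditions of Gupta and Wojtowytsch (2024). Our assumption is pointwise and does not refer to minimizers.

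Its limiting case $\nabla F^\top\nabla^2F\,\nabla F\ge0$ is known as infinity-subharmonicity (Crandall et al., 2001). It says that the loss curves of gradient flow are convex, a property studied for convex objectives by Barzilai et al. (2025). We know of no earlier accelerated rate under this condition or under our cone version.

Several ingredients of our method are borrowed. Averaged tangent planes come from estimate sequences (Nesterov, 2018). Running momentum until a consequence of convexity fails follows Carmon et al. (2017). Batches that grow as the gradient shrinks are standard in dynamic sampling (Byrd et al., 2012). Lemma 2 uses suffix averages in the manner of Shamir and Zhang (2013).

## 3. Our contributions

- We prove that the curvature condition gives convexity inequalities between distant points with similar gradients, even when we know nothing about the curvature along the segment joining them (Lemmas 1–3).
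- We give a momentum method with adaptive steps and batches that exploits these inequalities.
- We obtain polynomial improvements over three optimal nonconvex complexities:

| Setting | Optimal without the condition | This paper |
|---|---|---|
| Exact gradients | $\varepsilon^{-2}$ | $\tilde O(\varepsilon^{-4/3})$ |
| Samples of bounded variance | $\varepsilon^{-4}$ | $\tilde O(\varepsilon^{-7/2})$ |
| Exact gradients and PŁ | $\kappa\log(1/\varepsilon)$ | $\tilde O(\kappa^{2/3})\log(1/\varepsilon)$ |

## 4. An Accelerated Dynamic Sampling Method

### 4.1 Definitions and notation

Put $Q=L\Delta/\varepsilon^2$ and assume $Q\ge1$. Let $\delta\in(0,1]$ be the allowed failure probability, with $\delta=1$ when the oracle is exact. For a sufficiently large absolute constant $C_0$, set

$$P=C_0\nu^{-4}\ln(3Q/\delta),\qquad \beta=P^{-10},\qquad \alpha=P^{-12},\qquad \eta=\nu^2/200 .$$

The notation $\tilde O$ hides a fixed power of $P$. For a unit vector $e$, define

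$$K_e=\{\lambda v:\lambda\ge0,\ \|v-e\|\le\eta\},\qquad D(y,x)=F(y)-F(x)-\langle\nabla F(x),y-x\rangle .$$

The set $K_e$ is a convex cone.

Working *at level $M$* means replacing $F$ by $x\mapsto (L/M^2)F(Mx/L)$. This divides gradients by $M$ and makes $L=1$. Sections 4.3–4.5 use these units.

### 4.2 Assumptions

1. **Function regularity:** $F\in C^2(\mathbb R^d)$, $\|\nabla^2F\|\le L$, and $F(x_{\rm in})-\inf F\le\Delta$ at the starting point $x_{\rm in}$.
2. **Curvature along step directions:** for some $\nu\in(0,1)$ and all $x,v$,
$$\|v-\nabla F(x)\|\le\nu\|\nabla F(x)\|\quad\Longrightarrow\quad v^\top\nabla^2F(x)v\ge0 .$$
3. **Sample regularity** (Theorem 2 only): a fresh sample gives unbiased estimates of $\nabla F(x)$ and $F(x)$, with mean squared errors at most $\sigma^2$ and $\sigma_0^2$.

By homogeneity, Assumption 2 covers exactly the directions whose angle with a nonzero gradient has sine at most $\nu$. It is preserved by a change of level.

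**Example.** Let $F=\frac12\langle r,Ar\rangle$, where $A\succeq0$ is arbitrary and the residual $r(x)$ has Jacobian $J$. Assumption 2 holds wherever

$$\|r\|\,\|\nabla^2r\|\le(1-\nu^2)\lambda_{\min}(JJ^\top).$$

Indeed, $\nabla F=J^\top Ar$. If it is nonzero and $v$ is in the cone, Cauchy–Schwarz gives

$$\langle Jv,AJv\rangle\ge\frac{\langle\nabla F,v\rangle^2}{\langle r,Ar\rangle}\ge(1-\nu^2)\lambda_{\min}(JJ^\top)\frac{\|Ar\|\|v\|^2}{\|r\|}\ge|\langle Ar,\nabla^2r[v,v]\rangle| .$$

For a global instance, take $A\succ0$ and $r(x,y)=y-c\,b(x,y)$, with $b$ smooth and compactly supported and $c$ small. The minimizers can then form a curved manifold that is not star-shaped. Such an $F$ is neither convex nor quasar-convex.

### 4.3 Analysis

All proofs are in the Appendix. The first lemma propagates the pointwise condition along curves.

**Lemma 1.** Let $(x_s,y_s)_{s\in[0,1]}$ be continuous with $x_0=y_0$. Suppose that, for a unit vector $e$ and every $s$,

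$$\|\nabla F(x_s)-e\|\le\eta,\qquad \|\nabla F(y_s)-e\|\le\eta,\qquad x_s-y_s\in K_e .$$

Then $D(y_1,x_1)\ge0$ and $D(x_1,y_1)\ge0$.

On the segment from $x_1$ to $y_1$ the gradient may point elsewhere. The proof replaces this segment by a curve that bends around such regions.

A *stalled run* of length $n\le\exp(P-2)$ is a sequence $w_{k+1}=w_k-\alpha h_k$, $0\le k\le n$, such that

$$\|h_k-\nabla F(w_k)\|\le\alpha,\qquad \|h_k\|\ge1-2\beta,\qquad \|h_0\|\le1+5\beta .$$

Its *direction* is $e=h_0/\|h_0\|$. Stalled runs are almost straight.

**Lemma 2.** In a stalled run, $\|h_k\|\le\|h_0\|+\beta$ for all $k$. Every $h_k$, and the gradient at every point of the polygon $w_0\cdots w_{n+1}$, is within $7P^{-4}$ of $e$.

An algorithm that takes long steps cannot verify the continuity hypothesis of Lemma 1, since it may jump over a ridge. Near a stalled run, that hypothesis can be dropped.

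**Lemma 3.** Consider a stalled run of length $n\ge1$ and direction $e$, and let $\rho=\alpha n/P^4$. Let $Z$ be a path containing $w_0$ on which $\|z-w_0\|\le\rho$ and $F(z)\le F(w_0)+\rho$. Let $x,y\in Z$ have gradient norms less than $1+1/P$. Then both gradients are within $\eta/4$ of $e$. If also $x-y\in K_e$, then $D(y,x)\ge0$ and $D(x,y)\ge0$.

So a failure of convexity among nearby iterates shows that plain gradient descent will soon reduce the gradient norm.

### 4.4 Step-size strategy

One phase reduces the gradient norm from $1$ to $1-\beta$. It uses estimates $\hat g(x)$ and $\hat F(x)$, computed once per visited point. A separate gradient estimate $\tilde g(x)$ feeds the momentum $m$.

**Algorithm 1 (one phase).** Input: $x_0$, a gap bound $N$, and a length $\Lambda$. Put $\zeta=\alpha\Lambda/N$.

1. Set $x=x_0$, $m=\tilde g(x_0)$, $u=\|m\|^2$, and the clock $t=0$.
2. Repeat while both of the following tests hold:
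$$\|m\|^2\le u+50\zeta,\tag{T1}$$
$$\hat F(x)+\Lambda t/4\le\hat F(x_0)+2\Lambda.\tag{T2}$$
   - *Gradient step*, if $\|\hat g(x)\|\ge1+2\beta$. Set $x\leftarrow x-\alpha\hat g(x)$ and $u\leftarrow u-\alpha\beta/\Lambda$.
   - *Momentum step*, otherwise. Let $y=x-\Lambda\theta m$. Accept $\theta=\Lambda^{-1/2}$ if $\|\hat g(y)\|\le1+4\beta$. If not, bisect on $[0,\Lambda^{-1/2}]$ until $\|\hat g(y)\|\in[1+2\beta,1+4\beta]$. Then update, in this order,
$$x\leftarrow y,\quad u\leftarrow(1-\theta)u+\theta\|m\|^2,\quad m\leftarrow(1-\theta)m+\theta\tilde g(y),\quad t\leftarrow t+\theta .$$
3. Among the iterates with clock at least $t-2P$, let $w$ have the largest $\hat F$. Repeat $w\leftarrow w-\alpha\hat g(w)$ while $\|\hat g(w)\|\ge1-2\beta$. Return $w$.

Let $\bar m$ be the same weighted average as $m$, with each $\tilde g$ replaced by the true gradient at that point. We call a phase *accurate* if, throughout it,

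$$\|\hat g-\nabla F\|\le\alpha,\qquad|\hat F-F|\le\Lambda,\qquad\|m-\bar m\|\le\zeta.\tag{A}$$

**Lemma 4.** Suppose $\|\nabla F(x_0)\|\le1$, $F(x_0)-\inf F\le N$, and

$$P^{100}\le N\le2Q,\qquad P^8N^{2/3}\le\Lambda\le N^{3/4}.$$

An accurate phase visits at most $P^{28}\Lambda$ points, and its clock never exceeds $21N/\Lambda$. Its output satisfies $\|\nabla F(w)\|\le1-\beta$ and $F(w)\le F(x_0)+7\Lambda$.

### 4.5 Batch-size strategy

With an exact oracle, (A) is automatic. Otherwise every estimate uses fresh samples.

We compute $\hat g$ and $\hat F$ by the geometric median of batch means. For variance $V$, this estimator has error at most $a$ with probability at least $1-\exp(-P)$, using $O(P(1+V/a^2))$ samples (Minsker, 2015). We take $a=\alpha$ for $\hat g$ and $a=\Lambda$ for $\hat F$.

For $\tilde g$ at level $M$, put

$$s^2=4+\sigma^2/M^2,\qquad S=P^2s^2/\zeta^2 .$$

After accepting $\theta$, draw $\lceil\theta S\rceil$ sample gradients, project each onto the ball of radius $2s^2/\zeta$ about the origin, and average them. The initial estimate uses $\theta=1$. Longer steps thus receive larger batches.

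### 4.6 Convergence theorems

**Algorithm 2.** Let $M_0=\max\{\varepsilon,(2L\Delta/P^{100})^{1/2}\}$ and $M_j=(1-\beta)^jM_0$.

1. At level $M_0$, run the descent loop of Step 3 of Algorithm 1 from $x_{\rm in}$.
2. For each $j\ge0$ with $M_j>\varepsilon$, run Algorithm 1 at level $M_j$ from the current point, with $N_j=2L\Delta/M_j^2$ and length $\Lambda_j$.

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 2 with an exact oracle and $\Lambda_j=P^8N_j^{2/3}$ returns a point with $\|\nabla F\|\le\varepsilon$ after

$$\tilde O\big((L\Delta/\varepsilon^2)^{2/3}\big)$$

evaluations of $F$ and $\nabla F$.

**Theorem 2.** Under Assumptions 1–3, with probability at least $1-\delta$, Algorithm 2 with $\Lambda_j=N_j^{3/4}$ returns a point with $\|\nabla F\|\le\varepsilon$ after

$$\tilde O\left(\Big(\frac{L\Delta}{\varepsilon^2}\Big)^{3/4}\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)+\Big(\frac{L\Delta}{\varepsilon^2}\Big)^{5/4}\frac{\sigma_0^2}{\Delta^2}\right)$$

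samples.

**Corollary 1.** In the setting of Theorem 1, suppose also that $\|\nabla F\|^2\ge2\mu(F-\inf F)$, and let $\kappa=L/\mu\ge1$. Then the gap can be reduced to $\varepsilon'<\Delta$ with $\tilde O(\kappa^{2/3})\lceil\log_2(\Delta/\varepsilon')\rceil$ evaluations.

## 5. Practical considerations

The method needs no Hessian-vector products and evaluates each sample at only one point. It does need $L,\Delta,\nu$ and the variance bounds, and Step 3 needs stored iterates. We chose the powers of $P$ to keep the proofs short, and they are far too large for practical use. The results concern oracle complexity, and we report no experiments.

Assumption 2 is also stronger than the observation that motivated it. The experiments of Bahamou and Goldfarb concern sampled curvature along the directions their method actually took.

## 6. Conclusion

Nonnegative curvature in any fixed cone around the gradient gives polynomial speedups over the optimal general nonconvex rates, both with exact gradients and with samples. We have not shown that our exponents are optimal. The class contains convex quadratics, so deterministic first-order methods need $\Omega(\sqrt{L\Delta}/\varepsilon)$ queries (Carmon et al., 2021). The gap between $\varepsilon^{-1}$ and $\varepsilon^{-4/3}$ remains open, as does the case $\nu=0$.

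## Appendix A. Proofs

In Lemmas 1–4, $\|\nabla^2F\|\le1$ and Assumption 2 holds. Numerical inequalities involving $P$ hold because $C_0$ is large.

### Proof of Lemma 1

We use homotopy invariance of the Brouwer degree (Leray and Schauder, 1934) in the following form. Let $\mathcal O\subset[s_1,1]\times\mathbb R^d$ be bounded and relatively open. Let $\Theta:\overline{\mathcal O}\to\mathbb R^d$ be continuous, with no zero outside $\mathcal O$. Then the degree at $0$ of $\Theta(s,\cdot)$ on the slice $\mathcal O_s$ does not depend on $s$.

We prove $D(y_1,x_1)\ge0$ using only $y_s-x_s\in K_e\cup(-K_e)$. The other inequality then follows by exchanging the points.

Assume $x_1\ne y_1$. Put $a=\nu/4$ and $\lambda_s=\|y_s-x_s\|$. Choose $s_1$ just after the last zero of $\lambda_s$, so that $\lambda_{s_1}\le a/8$ and $\lambda_s>0$ on $[s_1,1]$. The unit vector $d_s=(y_s-x_s)/\lambda_s$ is within $2\eta$ of $e$ or of $-e$.

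**A family of curves.** Let $\chi:[0,\infty)\to[0,k]$ be Lipschitz, equal to $0$ on $[0,a/4]$, and equal to $k$ on $[a/2,\infty)$, where $k>48\eta a^{-3}\max_s\lambda_s$. For $\tau\in[0,1]$, solve

$$z'=\lambda_sv,\qquad v'=\chi(\|q\|)q,\qquad q=\nabla F(z)-\nabla F(x_s),\qquad z(0)=x_s,\quad v(0)=v_0 .$$

The system is globally Lipschitz, so its solution depends continuously on $(s,v_0)$.

Let $\mathcal O$ be the set of $(s,v_0)$ for which $\|q\|<a$ and $\|v-d_s\|<a$ on all of $[0,1]$. It is bounded and relatively open. Put $\Theta(s,v_0)=\int_0^1v\,d\tau-d_s$. Then $\Theta=0$ exactly when $z(1)=y_s$.

On $\overline{\mathcal O}$ we have $\|\nabla F(z)-e\|\le a+\eta$. For the appropriate sign,

$$\|\pm v-\nabla F(z)\|\le2a+3\eta\le\nu(1-a-\eta)\le\nu\|\nabla F(z)\| .$$

Assumption 2 therefore gives

$$\langle q,v\rangle'=\lambda_sv^\top\nabla^2F(z)v+\chi\|q\|^2\ge\chi\|q\|^2.\tag{1}$$

**Zeros stay inside $\mathcal O$.** At a zero of $\Theta$ in $\overline{\mathcal O}$, we have $q(0)=0$, $\|q(1)\|\le2\eta$ and $\|v\|\le5/4$. By (1), $\int\chi\|q\|^2\le3\eta$. Since $d_s$ is the mean of $v$,

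$$\|v(\tau)-d_s\|\le\int\|v'\|\le\frac4a\int\chi\|q\|^2\le\frac{12\eta}a<a .$$

Also, $q$ is $2\lambda_s$-Lipschitz. If $\|q\|$ reached $a$, it would spend time at least $a/(4\lambda_s)$ in $[a/2,a]$. This would give $\int\chi\|q\|^2\ge ka^3/(16\lambda_s)>3\eta$, a contradiction. So the zero lies in $\mathcal O$.

**Conclusion.** At $s=s_1$, every $v_0$ with $\|v_0-d_{s_1}\|<a$ produces a straight line, because $\|q\|<a/4$ along that line. Hence $\mathcal O_{s_1}$ is a ball centered at $d_{s_1}$, on which $\Theta=v_0-d_{s_1}$. The degree is one, so $\Theta$ also has a zero at $s=1$.

Along the corresponding curve, (1) gives $\langle q,v\rangle\ge0$. Thus $D(y_1,x_1)=\lambda_1\int_0^1\langle q,v\rangle\,d\tau\ge0$. ∎

### Proof of Lemma 2

We show by induction on $l\le n$ that

$$\|h_l\|\le\|h_0\|+\beta,\qquad\|h_l-h_0\|\le6P^{-4}.$$

This proves the lemma, since $\|h_0-e\|\le5\beta$ and gradients on the $l$-th edge are within $3\alpha$ of $h_l$.

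The case $l=0$ is trivial. Assume the claim below $l$. Then $\|h_j-h_{j-1}\|\le4\alpha$ for $1\le j\le l$. So $h_0,\dots,h_l$ and all gradients on the polygon up to $w_{l+1}$ are within $\eta$ of $e$.

Fix $i\le l$. Moving a second point from $w_i$ along the polygon, Lemma 1 gives $D(w_{l+1},w_i)\ge0$. Smoothness gives $F(w_j)-F(w_{j+1})\ge\alpha(\|h_j\|^2-4\alpha)$. Let $a_i$ be the mean of $h_i,\dots,h_l$. Combining the two inequalities yields

$$\langle h_i,a_i\rangle\ge\frac1{l-i+1}\sum_{j=i}^l\|h_j\|^2-6\alpha\ge\max\{\|a_i\|^2,(1-2\beta)^2\}-6\alpha.\tag{2}$$

For $i<l$ we have

$$a_{i+1}=a_i-\frac{h_i-a_i}{l-i},\qquad\|h_i-a_i\|\le\min\{4,\,4\alpha(l-i)\}.$$

By (2), it follows that $\|a_{i+1}\|^2\le\|a_i\|^2+28\alpha/(l-i)$ and $\|a_0\|^2\le\|h_0\|^2+12\alpha$. Since $a_l=h_l$ and $1+\sum_{j=1}^l1/j\le P$,

$$\|h_l\|^2\le\|h_0\|^2+28\alpha P\le(\|h_0\|+\beta)^2 .$$

All the vectors $h_i$ and $a_i$ now have norm at most $1+6\beta$. Using (2) again,

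$$\|h_i-a_i\|^2\le2(1+6\beta)^2-2(1-2\beta)^2+12\alpha\le36\beta .$$

Therefore $\|h_l-h_0\|\le\|h_0-a_0\|+\sum_{i<l}\|a_{i+1}-a_i\|\le6P\sqrt\beta=6P^{-4}$. ∎

### Proof of Lemma 3

Put $R=\alpha n$, $p=w_n$ and $\Psi(z)=D(z,p)$. Let $U$ be the connected component containing $w_0$ of the open set

$$\Omega=\{z:\|z-w_0\|<R/P,\ \|\nabla F(z)\|<1+1/P\}.$$

Let $\phi_\tau$ be the flow of $-\nabla F$. By Assumption 2, $\|\nabla F\|$ is nonincreasing along it.

**Step 1: on $U$, $\|\nabla F-e\|\le\eta/4$ and $\Psi\ge0$.**

By Lemma 2, every $z\in\Omega$ satisfies $z-p=Rv$ with $\|v-e\|\le2/P\le\eta$. Start from the pair $(w_0,w_0)$ and move the second point along the polygon to $p$. Then move the first point $z$ along any path in $U$.

As long as $\|\nabla F(z)-e\|\le\eta$, Lemma 1 applies. It gives $\Psi(z)\ge0$ and, on adding its two conclusions, $\langle\nabla F(z)-\nabla F(p),v\rangle\ge0$. Hence

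$$\langle\nabla F(z),e\rangle\ge\langle\nabla F(p),v\rangle-4/P\ge1-7/P .$$

Since $\|\nabla F(z)\|<1+1/P$, this implies $\|\nabla F(z)-e\|^2\le17/P\le\eta^2/16$. By continuity, the distance from $e$ never reaches $\eta$. The claim follows.

**Step 2: $\phi_{T_0}(Z)\subset U$ for $T_0=R/P^2$.**

The polygon from $w_0$ to $p$ has length at most $2R$, and $\|\nabla\Psi\|\le14P^{-4}$ on it. So $\Psi(w_0)\le28\rho$, and therefore $\Psi\le31\rho$ on $Z$.

Suppose $z\in Z$ and $\phi_{T_0}z\in\overline U$. Write $W(\tau)=\|\nabla F(\phi_\tau z)\|$ and $c=\|\nabla F(p)\|\le1+7P^{-4}$. Along the flow, $\Psi'\le-W(W-c)$. Since $\Psi\ge0$ on $\overline U$,

$$\int_0^{T_0}W(W-c)\,d\tau\le31\rho .$$

If $W(T_0)\ge1+1/P$, monotonicity would make this integral at least $T_0/(2P)=P\rho/2$, which is impossible. Moreover, $W\le2+W(W-c)$, so

$$\|\phi_{T_0}z-w_0\|\le2T_0+32\rho\le3T_0.\tag{3}$$

Thus $\phi_{T_0}z\in\overline U\cap\Omega=U$.

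The set of $z\in Z$ with $\phi_{T_0}z\in U$ is therefore both open and closed in $Z$. It contains $w_0$, whose flow line stays in $\Omega$ until time $T_0$. So it is all of $Z$.

**Step 3: connecting $x$ and $y$.**

Let $T=R/(4P)$. By (3) and monotonicity, $\phi_\tau z\in U$ for all $z\in Z$ and $\tau\in[T_0,T]$. The flow lines of $x$ and $y$ stay in $\Omega$ on all of $[0,T]$ and meet $U$, so they lie in $U$. Step 1 now gives the assertion about their gradients.

In $U$, the flow has velocity within $\eta/4$ of $-e$. For $z\in Z$, (3) gives

$$x-\phi_Tz=(T-T_0)v+b,\qquad\|v-e\|\le\eta/4,\quad\|b\|\le4T_0 .$$

This vector belongs to $K_e$, because $4T_0/(T-T_0)\le32/P\le\eta/2$.

Keep one point at $x$, and move a second point in three stages:

1. from $x$ to $\phi_Tx$ along the flow;
2. from $\phi_Tx$ to $\phi_Ty$ along $\phi_T(Z)$;
3. from $\phi_Ty$ back to $y$ along the flow.

The second point stays in $U$, and $x$ minus that point stays in $K_e$. In the last stage this uses $x-y\in K_e$ and the convexity of the cone. Lemma 1 completes the proof. ∎

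### Proof of Lemma 4

The hypotheses imply $1/N\le\Lambda^{-1/2}\le\zeta\le\alpha$ and $\exp(-P)\le N^{-5}$.

**Step 1: the main loop is short.**

Consider an iterate at which both tests hold, reached after $k$ gradient steps. Test (T2) gives $F(x)\le F(x_0)+4\Lambda-\Lambda t/4$, so $t\le20N/\Lambda$. By (T1), a momentum step raises $u$ by at most $50\zeta\theta$. Hence

$$\|m\|^2-50\zeta\le u\le(1+\zeta)^2+1000\alpha-k\alpha\beta/\Lambda .$$

It follows that $k\le2\Lambda/(\alpha\beta)$ and

$$\|m\|\le1+\beta,\qquad\|\bar m\|\le1+\beta.\tag{4}$$

Including the last step, the loop makes at most $3P^{22}\Lambda$ gradient steps, and its clock is at most $21N/\Lambda$. So there are at most $21N/\sqrt\Lambda\le\Lambda$ full momentum steps. Each shortened momentum step is followed by a gradient step or ends the loop.

During a bisection, the true gradient norms at the two endpoints differ by at least $2\beta-2\alpha\ge\beta$. The endpoints are thus at least $\beta$ apart. They start at most $2\sqrt\Lambda$ apart, so each search visits at most $P$ points.

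**Step 2: bounds on the iterates.**

The initial point has $\|\hat g\|\le1+\alpha$, and a momentum step ends with $\|\hat g\|\le1+4\beta$. Consecutive gradient steps form a stalled run. By Lemma 2, every iterate of the main loop therefore has $\|\hat g\|\le1+5\beta$ and $\|\nabla F\|\le1+6\beta$. In particular, $\|m\|\le2$ and $\|\bar m\|\le2$ at the final iterate too.

Every step has length at most $2\sqrt\Lambda$, so $F$ rises by at most $3\Lambda$ along it. Hence all iterates satisfy $F\le F(x_0)+7\Lambda$. Each step of the final descent loop lowers $F$ by at least $\alpha/2$. This proves the stated properties of the output.

It remains to show that the descent loop stops within $n=\lceil P^{27}\Lambda\rceil$ steps. Together with Step 1, this gives the bound $P^{28}\Lambda$. Suppose it does not. Then it contains a stalled run of length $n$, with some direction $e$. We will show that both tests hold at the final iterate of the main loop, which is a contradiction.

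**Step 3: the last iterates satisfy convexity inequalities.**

Let $t^*$ be the final clock. Call an iterate *recent* if its clock is at least $t^*-2P$, and *late* if it is at least $t^*-P$.

The polygon through the recent iterates has length at most $4P\Lambda+6P^{10}\Lambda$. By the choice of the restart point $w_0$, we have $F\le F(w_0)+5\Lambda$ on it. Since $\rho\ge P^{11}\Lambda$, Lemma 3 applies to this polygon. All recent gradients are therefore within $\eta/4$ of $e$.

At a late iterate, the gradients that are not recent have total weight at most $\exp(-P)$ in $\bar m$. So $\|m-e\|\le\eta/4+3\exp(-P)+\zeta\le\eta$. Consequently every step between late iterates lies in $-K_e$. Lemma 3 gives

$$D(x,y)\ge0\quad\text{for all late iterates }x,y.\tag{5}$$

Let $x'$ be the first late iterate, with clock $t'$. Either it is the initial iterate, or $t^*-t'\ge P-1$.

**Step 4: (T2) holds at the final iterate $x^*$.**

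For a momentum step from a late $x$ to $y$, write $g=\nabla F(y)$. By (5),

$$F(y)-F(x)\le-\Lambda\theta\langle g,m\rangle\le-\Lambda\theta/2.\tag{6}$$

Gradient steps also lower $F$. Thus

$$\hat F(x^*)+\Lambda t^*/4\le\hat F(x')+\Lambda t'/4+2\Lambda-\Lambda(t^*-t')/4 .$$

If $x'$ is the initial iterate, this implies (T2) directly. Otherwise $t^*-t'\ge8$, and (T2) at $x^*$ follows from (T2) at $x'$.

**Step 5: (T1) holds at $x^*$.**

Let $\ell$ be the average of the true tangent planes with the weights that define $\bar m$, so that $\nabla\ell=\bar m$. Put

$$G=F(x)-\ell(x),\qquad E=2G/\Lambda+\|\bar m\|^2-u .$$

In a gradient step, smoothness and (4) give

$$G-G^+\ge\alpha\|\hat g\|\big(\|\hat g\|-\|\bar m\|-2\alpha\big)\ge\alpha\beta/2 .$$

Hence $E^+\le E$.

In a momentum step from a late iterate, the new tangent plane is exact at $y$. So (6) gives

$$G^+\le(1-\theta)\big(G-\Lambda\theta\langle g-\bar m,m\rangle\big).$$

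Substitute $\bar m^+=\bar m+\theta(g-\bar m)$ and the update of $u$. Since $\theta\le\zeta$,

$$\begin{aligned}E^+-(1-\theta)E&\le2\theta\langle g-\bar m,\bar m-m\rangle+\theta(\|\bar m\|^2-\|m\|^2)\\&\quad+\theta^2\big(2\langle g-\bar m,m\rangle+\|g-\bar m\|^2\big)\\&\le8\theta\zeta+4\theta\zeta+32\theta^2\le44\theta\zeta .\end{aligned}$$

The whole main loop has length at most $42N+6P^{10}\Lambda\le50N$. So $|D(x,y)|\le N^3$ for any two of its iterates. Now $G$ is a convex combination of terms $D(x,y)$ with $y$ an iterate. Hence $|G|\le N^3$, and $E\le N^3$ at $x'$. At the initial iterate, $E\le4\zeta$. In both cases for $x'$, the recursion gives at $x^*$

$$E\le44\zeta+\exp(1-P)N^3\le45\zeta .$$

At $x^*$, the late terms of $G$ are nonnegative by (5), and the others have total weight at most $\exp(-P)$. Thus $-2G/\Lambda\le\zeta$. Finally,

$$\|m\|^2-u\le4\zeta+E-2G/\Lambda\le50\zeta .$$

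Both tests hold at $x^*$, which is the required contradiction. ∎

### Proof of Theorem 1

At level $M_0$, the initial gap is at most $P^{100}/2$, and each descent step lowers $F$ by at least $\alpha/2$. The initial loop thus takes at most $P^{112}$ steps. It ends with $\|\nabla F\|\le M_0$ in the original units.

If any phase is run, then $N_0=P^{100}$, and every phase has $N_j\le2Q$. Also, $P^8N_j^{2/3}\le N_j^{3/4}$. So the choices of $\Lambda_j$ in both theorems are allowed in Lemma 4.

In the original units, phase $j$ raises $F$ by at most $7\Lambda_jM_j^2/L\le14\Delta N_j^{-1/4}$. These increases sum to at most $28\Delta P^{-25}/\beta\le\Delta$. By induction, every phase starts with gap at most $2\Delta$ and gradient norm at most $M_j$, so Lemma 4 applies. The last phase ends with gradient norm at most $\varepsilon$.

The lengths $\Lambda_j$ grow geometrically with ratio at least $1+\beta$. The phases therefore visit $O(P^{28}\beta^{-1}\max_j\Lambda_j)=\tilde O(Q^{2/3})$ points. ∎

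### Proof of Theorem 2

Stop the method at the first violation of (A). Up to that time it obeys the counts above, since an accurate partial run can be completed accurately with exact estimates. Each $\hat g$ or $\hat F$ violates (A) with conditional probability at most $\exp(-P)$. It remains to control $m-\bar m$.

A sample gradient $X$ used in $\tilde g$ is drawn at a point where $\|\nabla F\|\le2$, so $\mathbb E\|X\|^2\le s^2$. Projection onto the ball of radius $2s^2/\zeta$ changes its mean by at most $\zeta/2$. These biases contribute at most $\zeta/2$ to $\|m-\bar m\|$.

For the centered errors we use the following inequality of Pinelis (1994). If a Hilbert-space martingale $Y$ starts at $0$, has increments bounded by $b$, and has total conditional variance at most $v$, then

$$\mathbb P\big(\sup_k\|Y_k\|\ge r\big)\le2\exp\big(-r^2/(2v+2br/3)\big).$$

Split the momentum updates of a phase into consecutive blocks, counting the initial estimate with $\theta=1$. Close a block as soon as its values of $\theta$ sum to at least $1$. Each block then has sum at most $2$.

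Within a block, consider the martingale $\sum_j\theta_j(\tilde g_j-\mathbb E[\tilde g_j\mid\text{past}])$, revealed one sample at a time. Each sample has weight at most $1/S$, so we may take $b=4\zeta/P^2$ and $v=2\zeta^2/P^2$. Except with probability at most $\exp(-P)$, all its partial sums have norm at most $\zeta/12$.

In $m-\bar m$, the $j$-th term is multiplied by $\prod_{i>j}(1-\theta_i)$, which is nondecreasing in $j$. By summation by parts, a block followed by $k$ complete blocks contributes at most $(\zeta/6)\exp(-k)$. The centered errors therefore contribute at most

$$\frac\zeta6\Big(1+\sum_{k\ge0}\exp(-k)\Big)<\frac\zeta2 .$$

The number of estimates and blocks is polynomial in $P$ and $Q$. A union bound shows that (A) holds throughout with probability at least $1-\delta$. On this event, correctness follows as in Theorem 1.

Finally, we count the samples in one phase, where $\Lambda=N^{3/4}$.

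- The estimates $\hat g$ use $\tilde O(\Lambda s^2)$ samples.
- The estimates $\tilde g$ use $\tilde O(\Lambda+SN/\Lambda)=\tilde O(\Lambda+s^2(N/\Lambda)^3)=\tilde O(\Lambda s^2)$ samples.
- Rescaled values have variance at most $(\sigma_0N/2\Delta)^2$, so the estimates $\hat F$ use $\tilde O(\Lambda+\sigma_0^2N^{5/4}/\Delta^2)$ samples.

The initial loop uses $\tilde O(1+\sigma^2/\varepsilon^2)$ samples. Since $s^2\le4+\sigma^2/\varepsilon^2$ and $N\le2Q$, summing over the phases proves the bound. ∎

### Proof of Corollary 1

Apply Theorem 1 with $\varepsilon^2=\mu\Delta$, so that $Q=\kappa$. By the PŁ inequality, the output has gap at most $\Delta/2$. Repeat with $\Delta/2$ in place of $\Delta$, for a total of $\lceil\log_2(\Delta/\varepsilon')\rceil$ rounds. ∎
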